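# Belief Propagation with Log-Concave Factors: An Exact Condition for Convergence on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopy belief propagation converges on Gaussian models that are walk-summable. For other continuous models, the known guarantees require weak interactions, a monotone structure, or a fixed diagonal scaling. We determine exactly which positive log-concave factors, of any number of scalar variables, make the sum-product algorithm converge on every factor graph and under every fair schedule. Their potentials are those that satisfy one inequality on boxes, which we call box monotonicity. The convergence theorem holds for bounded variables, and for unbounded variables with Lipschitz interactions and superlinear node potentials. It needs no smoothness, no strong convexity and no restriction on the strength of the interactions. Every other convex potential yields a model on which the algorithm oscillates under bounded delays. For quadratics, box monotonicity is the non-strict form of walk-summability. It also holds for all convex functions of two variables, all convex submodular functions and all $\ell_q$ norms. The same condition characterizes convergence of min-sum with differentiable potentials.

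**Keywords** Belief propagation, log-concave graphical models, walk-summability, asynchronous algorithms, Knothe–Rosenblatt coupling.

## 1. Introduction

Given a finite factor graph with variables $i\in V$ and factors $a\in A$, consider the task of approximating the marginals of the density

$$
p(x)\propto\exp\Big(-\sum_{i\in V}f_i(x_i)-\sum_{a\in A}g_a(x_{\partial a})\Big),\qquad x\in\prod_{i\in V}S_i. \tag{1}
$$

Here each $S_i$ is a nonempty open interval, and $\partial a$ is the set of variables of factor $a$. We study log-concave models under the following assumptions.

* **(A1)** Each $f_i:S_i\to\mathbb R$ is convex, and $f_i(x)/|x|\to\infty$ at every infinite end of $S_i$.
* **(A2)** Each $g_a:\mathbb R^{\partial a}\to\mathbb R$ is convex. For some $\beta<\infty$, it is $\beta$-Lipschitz in each coordinate within sup-distance $1$ of $\prod_{i\in\partial a}S_i$.

When the intervals are bounded, these assumptions ask only for convexity.

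The *sum-product* algorithm, or loopy belief propagation, passes probability measures $\nu_{i\to a}$ and functions $J_{a\to i}$ along the edges. At time $t\ge1$ it computes

$$
\begin{aligned}
J^t_{a\to i}(x)&=-\log\int e^{-g_a(x,y)}\prod_{j\in\partial a\setminus i}\nu_{j\to a}^{\sigma(t,a,i,j)}(dy_j),\\
\nu^t_{i\to a}(dx)&\propto\exp\Big(-f_i(x)-\sum_{c\in\partial i\setminus a}J^t_{c\to i}(x)\Big)dx .
\end{aligned}\tag{2}
$$

Its estimate of the $i$th marginal is the *belief* $p_i^t\propto\exp(-f_i-\sum_{c\in\partial i}J^t_{c\to i})$. The initial messages $\nu^t_{i\to a}$, $t\le0$, are any probability measures on $S_i$ for which the integrals are finite.

The integers $\sigma(t,a,i,j)<t$ form the *schedule*. It is *fair* if $\sigma\to\infty$ as $t\to\infty$, and it has *bounded delays* if $t-\sigma$ is bounded [3]. The parallel schedule is $\sigma=t-1$. Sequential schedules are included, since keeping $\sigma$ fixed leaves a message unchanged.

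Log-concavity alone does not make (2) converge. For Gaussian models, the standard additional condition is walk-summability [15]. Beyond quadratics, Moallemi and Van Roy [18] prove convergence of min-sum, the optimization version of (2), under scaled diagonal dominance. They ask whether that hypothesis can be dropped when delays are bounded. A recent account [6] still lists it as the most general condition available. For sum-product, the known conditions restrict the strength of the interactions or rely on monotonicity (Section 2). This leaves a basic question: *which log-concave factors guarantee convergence on every graph, however strong the interactions are?*

### Contributions and outline

We answer this question. Call a convex function $g:\mathbb R^k\to\mathbb R$ **box monotone** if

$$
\sum_{j=1}^k(U_j-L_j)\big(\partial_j^+g(P_j^+)-\partial_j^-g(P_j^-)\big)\ \ge\ 0 \tag{3}
$$

for every box $R=\prod_j[L_j,U_j]$ and all points $P_j^+,P_j^-\in R$ whose $j$th coordinates are $U_j$ and $L_j$, respectively. A *copy* of $g$ is a potential $g(\alpha_1x_{i_1}+\gamma_1,\dots,\alpha_kx_{i_k}+\gamma_k)$ with distinct variables and all $\alpha_j\neq0$.

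Theorems 1 and 2 show that, for any family $\mathcal G$ of convex functions, the following statements are equivalent.

1. Every member of $\mathcal G$ is box monotone.
2. On every model satisfying (A1)–(A2) whose potentials $g_a$ are copies of members of $\mathcal G$, sum-product has a unique fixed point. It converges to that point from all initial messages under every fair schedule.
3. On every such model with bounded intervals, the beliefs converge whenever the initial messages are log-concave and the delays are bounded.

With strongly convex node potentials, Theorem 1 also gives a polynomial rate that does not depend on the number of variables. Theorem 3 proves the same characterization for min-sum with differentiable potentials. It therefore answers the question of [18] at the level of factor families: dominance can be dropped precisely for the box monotone ones.

Section 2 reviews earlier conditions, and Section 3 identifies classes of box monotone functions. Section 4 proves convergence. Section 5 proves the converse and treats min-sum. Section 6 states what remains open.

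### Notation

We write $\partial i$ for the set of factors containing $i$, and $\partial_j^\pm$ for right and left partial derivatives. In $g(x,y)$, the scalar $x$ is the coordinate under discussion and $y$ collects the others. The *comparison matrix* $\langle Q\rangle$ of a symmetric matrix $Q$ has diagonal entries $Q_{ii}$ and off-diagonal entries $-|Q_{ij}|$. The quadratic Wasserstein distance is $W_2$. The constant $C_k$ depends only on $k$ and may change from line to line.

## 2. Background

We review three groups of results and then credit the tools used in our proofs.

### 2.1. Computation trees

Unrolling (2) expresses a belief as the root marginal of a model on a tree. Tatikonda and Jordan [23] use this to deduce convergence from uniqueness of the Gibbs measure on the infinite tree. Their explicit criterion requires weak interactions, as do the contraction conditions of [9, 19].

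Monotone structure permits strong interactions. Koehler [12] proves convergence for ferromagnetic Ising models from a particular initialization. Gamarnik and Ramanan [7] prove uniqueness for a continuous hard-core model on regular trees.

Lacker and Zhang [13] study the $m$-regular tree with an even node potential $f$ and an even edge potential $\psi(x_i-x_j)$. They prove that the homogeneous fixed point is unique when $\inf f''>m(\|\psi''\|_\infty-\inf\psi'')$, and ask whether uniform convexity can replace this condition.

### 2.2. Gaussian models

A precision matrix $Q$ is *walk-summable* if $\langle Q\rangle\succ0$. Gaussian belief propagation converges under this condition [15, 17], which extends the diagonally dominant case [24]. Ruozzi and Tatikonda [22] show that it is equivalent to positive definiteness of all graph covers.

The closest precedent for an exact condition is the theorem of Chazan and Miranker [5]. A linear iteration with matrix $M$ converges under all bounded delays if and only if the entrywise absolute value $|M|$ has spectral radius below one.

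### 2.3. Scaled diagonal dominance

A smooth function $g$ is *scaled diagonally dominant* if there are $w>0$ and $\theta<1$ such that

$$\sum_{j\ne i}w_j|\partial_i\partial_jg(x)|\le\theta\, w_i\,\partial_i^2g(x)\qquad\text{for all }i\text{ and }x.$$

The min-sum theorems of [18, 25] impose this on the whole objective, or on all factors with a common $w$. The same weights must work at every point.

**Example 1.** Let $f_i(x)=(x-y_i)^2/2$ on $\mathbb R$, and let $g_a=\lambda\|x_{\partial a}\|_2$ for a collection of overlapping groups. Then (1) is the posterior for denoising under a group-lasso prior. For a group of size two, the Hessian of $g_a$ away from the origin is proportional to

$$\begin{pmatrix}x_2^2&-x_1x_2\\-x_1x_2&x_1^2\end{pmatrix}.$$

No fixed weights make this matrix dominant everywhere, and its off-diagonal entry changes sign. The potential is also nonsmooth, and $\lambda$ may be large. ∎

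### 2.4. Tools

Tracking nested boxes is the classical approach to asynchronous iterations [3]. Tracking envelopes of coupled samples is the idea behind bounding chains [8]. We couple samples by the Knothe–Rosenblatt map [11, 21] and sum over a cover as in the mass-transport principle [1]. The quantity $\mathcal D$ in Section 4.1 expresses McCann's displacement convexity [16] in one dimension. We also use Prékopa's theorem that marginals of log-concave functions are log-concave [20].

## 3. Box monotone functions

For a convex function $g$ and a box $R$, define

$$
\pi_j^+(x,R)=\inf_y\partial_j^+g(x,y),\qquad \pi_j^-(x,R)=\sup_y\partial_j^-g(x,y),
$$

where $y$ ranges over the product of the sides of $R$ other than the $j$th. Both functions are nondecreasing in $x$. They are semicontinuous in $x$ and the endpoints of $R$, and hence measurable. Condition (3) says that

$$
\sum_j(U_j-L_j)\big(\pi_j^+(U_j,R)-\pi_j^-(L_j,R)\big)\ge0\qquad\text{for every box }R. \tag{4}
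$$

**Proposition 1.** *Box monotonicity is preserved by taking copies, adding affine functions or unused variables, forming nonnegative combinations, convolving with a compactly supported probability density, and taking finite pointwise limits.*

*Proof.* All claims but the last follow directly from (3). A right derivative of a convex function is an infimum of difference quotients. Hence $g_m\to g$ gives $\limsup\partial_j^+g_m\le\partial_j^+g$, and likewise $\liminf\partial_j^-g_m\ge\partial_j^-g$. So (3) passes to the limit. ∎

### 3.1. Functions of two variables

**Proposition 2.** *Every convex function on $\mathbb R^2$ is box monotone.*

*Proof.* By Proposition 1 and continuity, we may assume that $g$ is smooth, that the box is $[0,1]^2$, and that none of the four points is a corner. Let $A$ and $C$ be the points on the right and left sides. Let $B=(s,1)$ and $D=(t,0)$ be the points on the top and bottom. We must show that

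$$\partial_1g(A)-\partial_1g(C)+\partial_2g(B)-\partial_2g(D)\ge0. \tag{5}$$

The segments $AC$ and $BD$ cross at a point $O$. Exchanging the coordinates if necessary, assume that at $O$ the chord of $g$ over $BD$ is no higher than the chord over $AC$. Reflecting the first coordinate if necessary, assume that $s\ge t$.

Let $\ell_A$ and $\ell_C$ be the affine functions that interpolate $g$ at the vertices of the triangles $ABD$ and $CBD$. Each is an upper bound for $g$ on its triangle. Small moves left from $A$ and down from $B$ stay in $ABD$. Small moves right from $C$ and up from $D$ stay in $CBD$. Hence the left side of (5) is at least $(\partial_1+\partial_2)(\ell_A-\ell_C)$.

The difference $\ell_A-\ell_C$ vanishes on $BD$, so it equals $\kappa\,(x_1-t-(s-t)x_2)$ for some $\kappa$. The comparison of chords at $O$ gives $\ell_C(A)\le g(A)=\ell_A(A)$, so $\kappa\ge0$. The lower bound is therefore $\kappa(1-s+t)\ge0$. ∎

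### 3.2. Functions of many variables

A function $h$ is *submodular* if $h(x\vee y)+h(x\wedge y)\le h(x)+h(y)$. For smooth $h$, this means that $\partial_i\partial_jh\le0$ for $i\ne j$.

**Proposition 3.** *The following functions are box monotone:*

*(a) every convex submodular function on $\mathbb R^k$;*

*(b) $g(x)=h(|x_1|,\dots,|x_k|)$, where $h$ is continuous, convex, nondecreasing and submodular on $\mathbb R_+^k$.*

*Proof.* (a) After mollifying, we may assume that the function $g$ is smooth. Submodularity gives $\partial_jg(P_j^+)\ge\partial_jg(U)$ and $\partial_jg(P_j^-)\le\partial_jg(L)$. Thus the sum in (3) is at least $(U-L)\cdot(\nabla g(U)-\nabla g(L))\ge0$.

(b) After averaging over small positive shifts, we may assume that $h$ is smooth near $\mathbb R_+^k$. Reflect coordinates so that $U_j\ge|L_j|$, and put $z_j=\max(L_j,0)$. Every point $x$ of the box satisfies $z\le|x|\le U$ coordinatewise. Hence $\partial_j^+g(P_j^+)\ge\partial_jh(U)\ge0$.

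If $L_j>0$, then $\partial_j^-g(P_j^-)\le\partial_jh(z)$. If $L_j\le0$, then $\partial_j^-g(P_j^-)\le0\le\partial_jh(z)$. In both cases, the $j$th term of (3) is at least $(U_j-z_j)(\partial_jh(U)-\partial_jh(z))$. These bounds have a nonnegative sum because $h$ is convex. ∎

Part (a) covers the maximum, log-sum-exp, and Lovász extensions of submodular set functions [14]. By Proposition 1, it also covers the negative log-likelihood of a Plackett–Luce ranking. Part (b) covers every $\ell_q$ norm and the structured-sparsity norms of Bach [2]. All of these may be mixed in one model.

### 3.3. Relation to walk-summability

**Proposition 4.** *A convex quadratic $\frac12x^\top Qx$ is box monotone if and only if $\langle Q\rangle\succeq0$. If a $C^2$ function $g$ is box monotone, then $\langle\nabla^2g(x)\rangle\succeq0$ for all $x$.*

*Proof.* For the quadratic, the minimum of the sum in (3) over the points $P_j^\pm$ is $w^\top\langle Q\rangle w$, where $w=U-L\ge0$. The first claim follows because $v^\top\langle Q\rangle v\ge|v|^\top\langle Q\rangle|v|$ for every $v$. For the second claim, apply Proposition 1 to $y\mapsto(g(x+\varepsilon y)-g(x)-\varepsilon\nabla g(x)\cdot y)/\varepsilon^2$ and let $\varepsilon\to0$. ∎

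In particular, let $\psi$ be convex and not affine. Then $\psi(c\cdot x)$ is box monotone exactly when $c$ has at most two nonzero entries. Indeed, we may mollify $\psi$, and $\langle cc^\top\rangle$ is indefinite when $c$ has three or more nonzero entries.

By Proposition 2, the pointwise condition in Proposition 4 is sufficient for two variables. It is not sufficient for three.

**Example 2.** Let

$$g_0(x)=\sum_{1\le i<j\le3}(x_i+x_j)^2+(-2x_2-x_3-2)_+^3 .$$

This is a sum of convex functions of two variables, so $\langle\nabla^2g_0\rangle\succeq0$ everywhere. In the cube $[-1,1]^3$, let $P_j^+$ have coordinate $j$ equal to $1$ and the others equal to $-1$, and let $P_j^-=-P_j^+$. All six derivatives in (3) vanish.

At $P_1^+$, the comparison matrix has the positive definite form $2\sum_{i<j}(v_i-v_j)^2+6(2v_2-v_3)^2$. Add to $g_0$ a small multiple of a smooth bump that is supported near $P_1^+$ and has a negative first partial derivative there. The comparison matrix remains positive semidefinite everywhere, so the new function is convex. It violates (3). ∎

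## 4. Convergence of the sum-product algorithm

Let $n=|V|$, $d=\max_i|\partial i|$, $k=\max_a|\partial a|$ and $b=d\beta$. Let $\mathcal N_i$ be the set of probability densities on $S_i$ proportional to $e^{-f_i-H}$, where $H$ is $b$-Lipschitz. Every $J^t_{a\to i}$ is $\beta$-Lipschitz on $S_i$, so $\nu^t_{i\to a}\in\mathcal N_i$ for $t\ge1$.

There are constants $c,C>0$ such that every $\rho\in\mathcal N_i$ satisfies

$$c\,e^{-f_i(x)-b|x|}\le\rho(x)\le C\,e^{-f_i(x)+b|x|}. \tag{6}$$

By (A1), the right side is bounded and decays faster than any exponential. The Arzelà–Ascoli theorem and dominated convergence show that $\mathcal N_i$ is compact in total variation.

Let $\bar\rho_i$ be the pointwise supremum of the densities in $\mathcal N_i$. Let $\overline Q_i$ and $\underline Q_i$ be the pointwise supremum and infimum of their quantile functions. By (6), these two functions map $(0,1)$ into $S_i$, tend to the ends of $S_i$ at $0$ and $1$, and grow at most logarithmically. Hence

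$$K=\max_i\ \max\big\{1,\ \|\bar\rho_i\|_\infty,\ \|\bar\rho_i\|_1,\ \|\overline Q_i-\underline Q_i\|_2\big\}$$

is finite.

Finally, we divide a fair schedule into rounds. Put $t_0=1$, and let $t_{r+1}$ be the first time after $t_r$ from which $\sigma\ge t_r$ always holds. For the parallel schedule, $t_r=r+1$.

**Theorem 1.** *Assume (A1)–(A2), and let every $g_a$ be box monotone. Then (2) has exactly one fixed point. For all initial messages and every fair schedule, the messages $\nu^t$ and the beliefs $p^t$ converge in total variation to those of the fixed point.*

*If, in addition, every $f_i$ is $\mu$-strongly convex, then the limiting beliefs $p_i^*$ satisfy, for $r\ge4$ and $t\ge t_r$,*

$$
\frac1n\sum_{i\in V}W_2^2(p_i^t,p_i^*)\le C_k\Big(1+\frac b\mu\Big)^2K^k\,\frac{(\log r)^{k-1}}{\sqrt r}. \tag{7}
$$

The proof couples the samples of many computation trees and records the interval that they span at each variable. Section 4.1 gives an inequality for one such interval. Section 4.2 sums these inequalities over the graph, which produces one term per factor. Section 4.3 uses box monotonicity to show that these terms are almost nonnegative.

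### 4.1. Envelopes of quantile functions

Fix $i$ and drop the subscript. Take $\rho_1,\dots,\rho_M\in\mathcal N$, with $\rho_m\propto e^{-f-H_m}$ and quantile functions $Q_m$. Put

$$U=\max_mQ_m,\qquad L=\min_mQ_m,\qquad w=U-L .$$

Let $m^+(\xi)$ and $m^-(\xi)$ be the first indices that attain the maximum and the minimum at $\xi$. Define

$$
\mathcal D=\int_0^1\Big(\frac{(w')^2}{U'L'}+w\,\big(f'(U)-f'(L)\big)\Big)d\xi\ \ge0 .
$$

**Proposition 5.** *(a) We have*

$$\mathcal D+\int_0^1w\,\big(H'_{m^+}(U)-H'_{m^-}(L)\big)\,d\xi\le0 .$$

*(b) For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$, $f$ and $b$, such that $\mathcal D\le\eta$ implies $\int w\le\varepsilon$. If $f$ is $\mu$-strongly convex, then $\mathcal D\ge\mu\int w^2$.*

*Proof.* (a) The function $q_m=\rho_m\circ Q_m=1/Q_m'$ is locally Lipschitz, and $q_m'=-(f'+H_m')(Q_m)$ almost everywhere. Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Applying this twice shows that, for almost every $\xi$, all indices attaining the maximum have the same value $q_m=1/U'$ and the same derivative $q_m'$.

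For $\lambda>0$, consider the weights $\alpha_m=e^{\lambda Q_m}/\sum_le^{\lambda Q_l}$. Differentiation and the Cauchy–Schwarz inequality give

$$
\Big(\sum_m\alpha_mq_m\Big)'=\sum_m\alpha_mq_m'+\lambda\Big(1-\sum_m\alpha_mq_m\sum_m\frac{\alpha_m}{q_m}\Big)\le\sum_m\alpha_mq_m' .
$$

Integrate against a Lipschitz function $\varphi\ge0$ with compact support in $(0,1)$, and let $\lambda\to\infty$. This gives the first inequality below. The second follows in the same way with $-\lambda$ in place of $\lambda$:

$$
\int\varphi\,\big(f'(U)+H'_{m^+}(U)\big)\le\int\frac{\varphi'}{U'},\qquad
\int\varphi\,\big(f'(L)+H'_{m^-}(L)\big)\ge\int\frac{\varphi'}{L'} .
$$

Subtract, and take $\varphi=\chi w$ for a trapezoidal cutoff $\chi$. Then

$$
\int\chi\Big(\frac{(w')^2}{U'L'}+w\big(f'(U)-f'(L)\big)+w\big(H'_{m^+}(U)-H'_{m^-}(L)\big)\Big)\le\int\chi'w\Big(\frac1{U'}-\frac1{L'}\Big).
$$

Let $\chi\uparrow1$ with $\int|\chi'|=2$. Monotone and dominated convergence handle the left side. It remains to show that $w/U'$ and $w/L'$ tend to zero at both ends of $(0,1)$. Note that $1/U'\le\bar\rho(U)$ and $1/L'\le\bar\rho(L)$.

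At a finite end of $S$, we have $w\to0$, and $\bar\rho$ is bounded. Suppose instead that the end is $+\infty$; the case $-\infty$ is symmetric. Then $f'\to\infty$, so (6) gives $2\rho_m(2x)\le\rho_l(x)$ for all $m,l$ and all large $x$. Integrating the tails gives $U\le2L$ near $\xi=1$. Thus $w\le L\le U$ there, and the claim follows from $x\bar\rho(x)\to0$.

(b) The second statement is immediate. If the first fails, there is a sequence of families with $\mathcal D\to0$ and $\int w>\varepsilon$. The functions $U$ and $L$ lie between $\underline Q$ and $\overline Q$. By (6), they are uniformly bi-Lipschitz on compact subsets of $(0,1)$. Pass to a locally uniformly convergent subsequence.

The first term of $\mathcal D$ forces the limit of $w$ to be a constant $w_0$, and dominated convergence gives $w_0\ge\varepsilon$. If $S$ has a finite end, this is impossible, because $\overline Q-\underline Q\to0$ there. If $S=\mathbb R$, Fatou's lemma applied to the second term gives $f'(x+w_0)=f'(x)$ for almost every $x$. Then $f$ is affine, contrary to (A1). ∎

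### 4.2. Coupling the computation trees

We may assume that the factor graph is connected. Its universal cover is a tree whose nodes inherit the intervals and potentials of their images. Two variables of the cover are at distance one if they share a factor.

A *local model of radius $r\ge1$* at a variable $o$ of the cover is a density on the variables within distance $r$ of $o$, proportional to

$$
\exp\Big(-\sum_uf_u(x_u)-\sum_ag_a(x_{\partial a})-\sum_{\operatorname{dist}(o,u)=r}h_u(x_u)\Big).
$$

The middle sum runs over the factors that contain a variable at distance less than $r$ from $o$. The functions $h_u$ are arbitrary $(b-\beta)$-Lipschitz functions.

For $t\ge t_r$, unrolling (2) shows that $p_i^t$ is the root marginal of a local model at a lift of $i$. Each $h_u$ is then a sum of at most $d-1$ messages. For $a\in\partial i$, the marginal of this local model on the variables of $a$ is proportional to

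$$
e^{-g_a}\ \nu^t_{i\to a}\prod_{j\in\partial a\setminus i}\nu^{\sigma(t,a,i,j)}_{j\to a}. \tag{8}
$$

For each $i\in V$, fix two local models of radius $r$ at one lift of $i$. Transport them to every other lift $o$ of $i$ by the label-preserving automorphisms of the cover.

Give each variable $u$ of the cover two independent uniform random numbers $\tau_u,\xi_u\in(0,1)$, independently across variables. Sample every local model by visiting its variables in increasing order of $\tau$. At $u$, take the $\xi_u$-quantile of the conditional law given the values already drawn in that model. This yields samples $X^{o,1}$ and $X^{o,2}$ with the correct laws, all on one probability space.

For $0\le s\le r$, let $[L_u^s,U_u^s]$ be the smallest interval containing

$$\{X_u^{o,e}:\ \operatorname{dist}(o,u)\le s,\ e=1,2\},$$

and let $w_u^s$ be its length. These intervals increase with $s$. Their joint law is invariant under the label-preserving automorphisms. Expectations attached to a node or an edge of the cover therefore depend only on its image, and we index them by that image.

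Let $\mathcal F_u$ be generated by all the $\tau_v$ and by the $\xi_v$ with $\tau_v<\tau_u$. Given $\mathcal F_u$, the variable $\xi_u$ is uniform, and each $X^{o,e}_u$ is the $\xi_u$-quantile of a density in $\mathcal N_u$. Thus $U_u^s$ and $L_u^s$ are envelopes as in Section 4.1. Write $\mathcal D_u^s$ for the corresponding quantity $\mathcal D$. We record two bounds.

* **(B1)** $\mathbb E(w_u^s)^2\le K^2$.
* **(B2)** Choose one endpoint, $L_v^s$ or $U_v^s$, for each $v\in\partial a$. The chosen endpoints have a joint density of at most $\prod_v\bar\rho_v$.

The first follows from the definition of $K$. For the second, the conditional distribution function of an endpoint at $v$, given $\mathcal F_v$, is a minimum or a maximum of finitely many distribution functions from $\mathcal N_v$. Its density is therefore at most $\bar\rho_v$. Now condition on $\tau$ and integrate out the endpoints in decreasing order of $\tau$.

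Let $R_a^s=\prod_{v\in\partial a}[L_v^s,U_v^s]$, and let $\pi^\pm_{a,u}$ be the functions of Section 3 for $g_a$. For $s<r$, define

$$
\Phi_a^s=\sum_{u\in\partial a}w_u^s\Big(\pi^+_{a,u}(U_u^s,R_a^{s+1})-\pi^-_{a,u}(L_u^s,R_a^{s+1})\Big).
$$

**Proposition 6.** *For $0\le s<r$,*

$$\sum_{i\in V}\mathbb E\,\mathcal D_i^s+\sum_{a\in A}\mathbb E\,\Phi_a^s\le0 .$$

*Proof.* Fix $u$, and let $X=X^{o,e}$ with $\operatorname{dist}(o,u)\le s$. Since $s<r$, this local model contains every factor at $u$ and has no term $h_u$. Write the conditional density of $X_u$ given $\mathcal F_u$ as a multiple of $e^{-f_u-H}$. By (A2), we may take one-sided derivatives under the integral that defines $H$. This gives

$$
\partial^\pm H(X_u)=\mathbb E\Big[\sum_{a\in\partial u}\partial_u^\pm g_a(X_{\partial a})\ \Big|\ \mathcal F_u,\xi_u\Big].
$$

Each neighbor $v$ of $u$ is within distance $s+1$ of $o$, so $X_{\partial a}\in R_a^{s+1}$. The event $\{X_u=U_u^s\}$ is determined by $\mathcal F_u$ and $\xi_u$. Almost surely on this event,

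$$
H'(U_u^s)\ge\mathbb E\Big[\sum_{a\in\partial u}\pi_{a,u}^+(U_u^s,R_a^{s+1})\ \Big|\ \mathcal F_u,\xi_u\Big].
$$

On $\{X_u=L_u^s\}$, the reverse bound holds with $\pi^-_{a,u}$ and $L_u^s$. Insert these bounds in Proposition 5(a) and take expectations:

$$
\mathbb E\,\mathcal D_u^s+\sum_{a\in\partial u}\mathbb E\Big[w_u^s\big(\pi^+_{a,u}(U_u^s,R_a^{s+1})-\pi^-_{a,u}(L_u^s,R_a^{s+1})\big)\Big]\le0 .
$$

The terms in the sum are finite by (A2) and (B1). Sum over one lift of each variable. Every edge of the factor graph then appears once, and grouping the edges by factor proves the claim. ∎

### 4.3. The factor terms

If $R_a^{s+1}=R_a^s$, then $\Phi_a^s\ge0$ by (4). Closeness of the two boxes is not enough by itself, because the derivatives of $g_a$ can jump. We use (B2) to show that a large jump rarely lies between them.

**Proposition 7.** *Let $0<\delta\le1/2$ and $s<r$. There are random variables $Y_{a,u}\ge0$ such that*

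$$\Phi_a^s\ge-\sum_{u\in\partial a}\big(4\beta\delta+w_u^sY_{a,u}\big)$$

*and*

$$
\mathbb E\,Y_{a,u}^2\le C_k\beta^2\Big(K^k\delta\log^{k-1}\frac1\delta+\frac1\delta\sum_{v\in\partial a}\mathbb E\big(w_v^{s+1}-w_v^s\big)\Big).
$$

*Proof.* We omit $a$ and $s$ where possible. Truncate the functions $\pi_u^\pm$ to $[-\beta,\beta]$. They remain nondecreasing in their first argument. By (A2), truncation changes nothing within distance $1/2$ of the domain.

Let $R^\delta=\prod_v[L_v-\delta,U_v+\delta]$. Let $\mathcal B$ be the event that some $v\in\partial a$ has $w_v^{s+1}-w_v^s>\delta$ or $w_v^s>1/\delta$. By Markov's inequality and (B1),

$$
\mathbb P(\mathcal B)\le kK\delta+\frac1\delta\sum_{v\in\partial a}\mathbb E\big(w_v^{s+1}-w_v^s\big). \tag{9}
$$

Put

$$
\begin{aligned}
Z_u&=\pi_u^+(U_u+\delta,R^\delta)-\pi_u^-(L_u-\delta,R^\delta),\\
E_u^+&=\pi_u^+(U_u+\delta,R^\delta)-\pi_u^+(U_u,R^\delta),\\
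E_u^-&=\pi_u^-(L_u,R^\delta)-\pi_u^-(L_u-\delta,R^\delta).
\end{aligned}
$$

Then $|Z_u|\le2\beta$ and $0\le E_u^\pm\le2\beta$. Inequality (4) for $R^\delta$ reads $\sum_u(w_u+2\delta)Z_u\ge0$. Off $\mathcal B$ we have $R^{s+1}\subseteq R^\delta$, and so

$$
\Phi\ge\sum_uw_u(Z_u-E_u^+-E_u^-)\ge-\sum_u\big(4\beta\delta+w_u(E_u^++E_u^-)\big).
$$

On $\mathcal B$ we have $\Phi\ge-2\beta\sum_uw_u$. The first claim therefore holds with

$$Y_u=(E_u^++E_u^-)\mathbf 1_{\mathcal B^c}+2\beta\,\mathbf 1_{\mathcal B}.$$

To bound $E_u^\pm$, we cover $R^\delta$ by boxes that depend on only one endpoint of each side. We use the two-interval cover familiar from range-minimum queries [4]. Off $\mathcal B$, each side of $R^\delta$ has length between $2\delta$ and $2/\delta$. Let $\lambda_v$ be the largest number of the form $2^j\delta$ that does not exceed the length of side $v$. That side is the union of

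$$[L_v-\delta,\ L_v-\delta+\lambda_v]\qquad\text{and}\qquad[U_v+\delta-\lambda_v,\ U_v+\delta].$$

A *type* is a deterministic choice, for each $v\ne u$, of one of these two forms and one possible value of $\lambda_v$. There are at most $(6\log_2(1/\delta))^{k-1}$ types. Each type $T$ defines a random box $R_T$ in the coordinates other than $u$.

Off $\mathcal B$, the product of the sides of $R^\delta$ other than side $u$ is a union of some of the boxes $R_T$. An infimum over a union is the minimum of the infima, and a difference of minima is at most the largest difference. Hence

$$
E_u^+\mathbf 1_{\mathcal B^c}\le\sum_T\big(\pi_u^+(U_u+\delta,R_T)-\pi_u^+(U_u,R_T)\big).
$$

A nondecreasing function $\pi$ with values in $[-\beta,\beta]$ satisfies $\int(\pi(x+\delta)-\pi(x))\,dx\le2\beta\delta$. For fixed $T$, the box $R_T$ is a function of one chosen endpoint at each $v\ne u$. By (B2), each summand therefore has expectation at most $2\beta\delta K^k$.

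The same argument applies to $E_u^-$. Combining these bounds with (9) and $Y_u^2\le4\beta Y_u$ proves the second claim. ∎

### 4.4. Proof of Theorem 1

Let $r\ge4$. The averages $\frac1n\sum_i\mathbb Ew_i^s$ are nondecreasing in $s$ and lie in $[0,K]$. So there is $s\in\{1,\dots,r-1\}$ with

$$\frac1n\sum_i\mathbb E\big(w_i^{s+1}-w_i^s\big)\le\frac K{r-1}.$$

Take $\delta=r^{-1/2}$, and put

$$\gamma_r=\frac{(\log r)^{k-1}}{\sqrt r},\qquad \omega^2=\frac1n\sum_i\mathbb E(w_i^s)^2\le K^2 .$$

Proposition 7 gives $\frac1n\sum_a\sum_{u\in\partial a}\mathbb EY_{a,u}^2\le C_kd\beta^2K^k\gamma_r$. Propositions 6 and 7 and the Cauchy–Schwarz inequality now yield

$$
\frac1n\sum_i\mathbb E\,\mathcal D_i^s\le\frac{4b}{\sqrt r}+C_k\,b\,\omega\sqrt{K^k\gamma_r}. \tag{10}
$$

*Convergence.* The right side of (10) tends to zero as $r\to\infty$, uniformly over the chosen local models. Proposition 5(b) and Markov's inequality give $\mathbb Ew_i^s\le\varepsilon+K\,\mathbb E\mathcal D_i^s/\eta$. Thus $\mathbb Ew_i^s\to0$ uniformly as well.

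Since $s\ge1$, we have $|X_u^{o,1}-X_u^{o,2}|\le w_u^s$ whenever $\operatorname{dist}(o,u)\le1$. Consider the marginals of any two local models on a factor at their common root. It follows that their bounded-Lipschitz distance tends to zero as $r\to\infty$, uniformly over the two models.

Now consider the map that sends $(\nu_j)_{j\in\partial a}\in\prod_j\mathcal N_j$ to the probability measure proportional to $e^{-g_a}\prod_j\nu_j$. It is injective, and it is continuous by (6) and (A2). Its domain is compact, so its inverse is uniformly continuous from the bounded-Lipschitz distance to total variation.

Apply this to (8) for any two runs $\nu$ and $\tilde\nu$ with fair schedules. We obtain

$$\|\nu^t_{i\to a}-\tilde\nu^{t'}_{i\to a}\|_{\mathrm{TV}}\to0\qquad\text{as }t,t'\to\infty .$$

Every run is therefore Cauchy, and all runs have the same limit. The updates and the beliefs depend continuously on inputs from the sets $\mathcal N_j$. Hence the limit is a fixed point and the beliefs converge. Any fixed point defines a constant run, so there is only one.

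*Rate.* With strong convexity, the left side of (10) is at least $\mu\omega^2$. Solving the quadratic inequality gives $\omega^2\le C_k(1+b/\mu)^2K^k\gamma_r$. Take the first local model at each variable from the run at time $t$, and the second from the fixed point. Then $W_2^2(p_i^t,p_i^*)\le\mathbb E(w_i^s)^2$, which proves (7). ∎

**Example 1 (continued).** By Proposition 3(b), Theorem 1 applies to every group structure and every $\lambda\ge0$, with $\beta=\lambda$ and $\mu=1$.

We can also bound $K$. Center $f_i$ at zero. A density in $\mathcal N_i$ attains its maximum in $[-b,b]$, and its logarithm is $(2b+1)$-Lipschitz on $[-b-1,b+1]$. It is therefore at most $O(1+b)\,e^{-(|x|-b)_+^2/2}$. Its quantiles lie between those of $N(-b,1)$ and $N(b,1)$. Thus $K=O((1+b)^2)$.

For groups of bounded size, the number of parallel iterations needed for average error $\varepsilon$ is therefore polynomial in $d$, $\lambda$ and $1/\varepsilon$. It does not depend on $n$ or on the data. ∎

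## 5. Necessity and the min-sum algorithm

We now turn any violation of (3) into a run that oscillates. We then carry both directions over to min-sum.

### 5.1. An oscillating model

**Theorem 2.** *Let $g:\mathbb R^k\to\mathbb R$ be convex and not box monotone. There is a model with $S_i=(-2,2)$, convex quadratic node potentials, and factor potentials that are copies of $g$, on which the sum-product beliefs do not converge. The run has log-concave initial messages and bounded delays.*

*Proof.* Take a box and points that violate (3). Move each face slightly outward, together with its point. The violation persists by one-sided continuity of the one-sided derivatives. We may therefore assume that all sides have positive length. After passing to a copy of $g$, the box is $[-1,1]^k$. Let $\beta$ be a coordinatewise Lipschitz constant of $g$ on $[-3,3]^k$.

Let $h_j^+(x)$ be the value of $g$ at $P_j^+$ with coordinate $j$ replaced by $x$. Let $h_j^-(x)$ be its value at $P_j^-$ with coordinate $j$ replaced by $-x$. The violation says that $\sum_j(h_j^++h_j^-)$ has a negative right derivative at $1$. Choose $\mu>0$ so small that the same holds for

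$$F(x)=\frac\mu2x^2+\sum_j\big(h_j^+(x)+h_j^-(x)\big).$$

Then $F(\bar x)<F(1)$ for some $\bar x\in(1,2)$. Consequently, every convex function that is uniformly close enough to $F$ on $[-2,2]$ has all its minimizers there to the right of $1$.

*The model.* Take variables indexed by $\mathbb Z_k$ and a large integer $N$, and let $f_i(x)=N\mu x^2/2$. There are $N$ identical layers of factors. Each layer consists of the $2k$ potentials

$$g(x_{c+1},\dots,x_{c+k})\quad\text{and}\quad g(-x_{c+1},\dots,-x_{c+k}),\qquad c\in\mathbb Z_k .$$

Within a layer, each variable occupies each position once with each sign.

*The invariant.* Let $z_1,\dots,z_M\in[-1,1]$ list all coordinates of the points $P_j^\pm$ and their negatives. The list contains $1$ and $-1$. Fix a small $\varepsilon<1/2$. Call a message *near $z$* if it is log-concave and $\int|x-z|\,d\nu\le\varepsilon$; point masses count as log-concave.

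We arrange that all messages $\nu^t$ are near $z_m$ whenever $t\equiv m\pmod M$. For $t\le0$, use point masses. Suppose that the invariant holds before time $t$. Using delays of at most $M$, each input of $J^t_{a\to i}$ can then be chosen near any of $z_1,\dots,z_M$.

Let variable $i$ occupy position $j$ of a factor. We use two choices of inputs for the other positions.

| Factor | "Up" inputs | Target for $J$ | "Down" inputs | Target for $J$ |
|---|---|---|---|---|
| $g(x)$ | near $P_j^+$ | $h_j^+(x)$ | near $P_j^-$ | $h_j^-(-x)$ |
| $g(-x)$ | near $-P_j^-$ | $h_j^-(x)$ | near $-P_j^+$ | $h_j^+(-x)$ |

In each case, $J$ is convex by Prékopa's theorem and is $\beta$-Lipschitz on $[-2,2]$. On $[-2,2]^k$, the function $e^{-g}$ is Lipschitz and bounded away from zero. So $J$ is within $C\varepsilon$ of its target on $[-2,2]$, where $C$ depends only on $g$.

*The inductive step.* Let $G_l=f_i+\sum_aJ_{a\to i}$ when the first $l$ layers use the up inputs and the others use the down inputs. Let $\hat x_l$ minimize $G_l$ on $[-2,2]$. The functions $G_N/N$ and $G_0/N$ are within $2kC\varepsilon$ of $F(x)$ and $F(-x)$, respectively. Choose $\varepsilon$ small enough, independently of $N$, that $\hat x_N>1$ and $\hat x_0<-1$.

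Each $G_l$ is $N\mu$-strongly convex, and $G_{l+1}-G_l$ is $4k\beta$-Lipschitz. Hence $|\hat x_{l+1}-\hat x_l|\le4k\beta/(N\mu)$. Some $\hat x_l$ is therefore within this distance of the required value $z_m$. Use the corresponding delays at time $t$.

Removing one incoming message moves the minimizer by at most $\beta/(N\mu)$. A density on an interval with an $N\mu$-strongly convex potential has second moment at most $1/(N\mu)$ about the minimizer. The belief and all outgoing messages are thus near $z_m$, provided that

$$\frac{(4k+1)\beta}{N\mu}+\frac1{\sqrt{N\mu}}\le\varepsilon .$$

This holds for large $N$, which completes the induction. The beliefs are near $1$ infinitely often and near $-1$ infinitely often, so they do not converge. ∎

Theorem 1 gives the implication from statement 1 to statement 2 in the introduction. Statement 2 implies statement 3, and Theorem 2 shows that statement 3 implies statement 1.

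*Remark 1.* A run of (2) lifts to every cover of the factor graph, and finite covers of arbitrarily large girth exist. The oscillation is therefore not caused by short cycles. By Example 2, it can occur even when the comparison matrix of every factor's Hessian is positive semidefinite at every point.

### 5.2. The min-sum algorithm

Min-sum replaces (2) by

$$
J^t_{a\to i}(x)=\min_y\Big(g_a(x,y)+\sum_{j\in\partial a\setminus i}\varphi_{j\to a}^{\sigma(t,a,i,j)}(y_j)\Big),\qquad
\varphi^t_{i\to a}=f_i+\sum_{c\in\partial i\setminus a}J^t_{c\to i}.
$$

Its estimate of $x_i$ minimizes $f_i+\sum_cJ^t_{c\to i}$. We take each initial $\varphi$ to be a *clamp*, equal to zero at one point and to $+\infty$ elsewhere. This gives the initial messages $g_a(\cdot,z)$, a standard choice in [18].

**Theorem 3.** *Let $S_i=\mathbb R$, and let each $f_i$ be differentiable and strictly convex and satisfy (A1). If every $g_a$ is differentiable and box monotone, then the min-sum estimates converge to the minimizer $x^*$ of $\sum f_i+\sum g_a$ under every fair schedule. No Lipschitz assumption is needed.*

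*Conversely, let $g$ be differentiable, convex and not box monotone. Then the estimates fail to converge for some such model built from copies of $g$, with suitable clamps and bounded delays.*

*Proof.* Unroll the recursion down to the clamps. Each estimate is then the root coordinate of the minimizer of a finite tree problem. Every unclamped node with label $i$ and value $x$ satisfies

$$f_i'(x)+\sum_{a\in\partial i}\partial_ig_a(x,y_a)=0, \tag{11}$$

where $y_a$ collects the values of its neighbors in factor $a$. By fairness, only finitely many clamps are used. Let them lie in $[-z,z]$. For a box $R=\prod_{i\in V}[L_i,U_i]$, put

$$\Gamma_i^+(R)=f_i'(U_i)+\sum_{a\in\partial i}\pi^+_{a,i}(U_i,R),\qquad \Gamma_i^-(R)=-f_i'(L_i)-\sum_{a\in\partial i}\pi^-_{a,i}(L_i,R).$$

These functions are continuous in $R$. Summing (4) over the factors gives

$$\sum_i(U_i-L_i)\big(f_i'(U_i)-f_i'(L_i)\big)\le\sum_i(U_i-L_i)\big(\Gamma_i^+(R)+\Gamma_i^-(R)\big). \tag{12}$$

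*Boundedness.* Fix a tree. Let side $i$ of $R$ be the smallest interval containing $[-z,z]$ and all values with label $i$. If $U_i>z$, then (11) gives $\Gamma_i^+(R)\le0$. If $U_i=z$, taking $y=0$ in the definition of $\pi^+$ bounds $\Gamma_i^+(R)$ by a constant $C\ge0$ that does not depend on the tree. The same holds for $\Gamma_i^-(R)$.

By (12), the longest side satisfies $f_i'(U_i)-f_i'(L_i)\le2Cn$. This side contains zero, so (A1) bounds its length. All values in all trees are therefore uniformly bounded.

*Convergence.* Let $R^r$ be the smallest closed box that contains $x^*$ and, label by label, the values of all nodes at distance more than $r$ from the clamps, over all trees. These boxes decrease to a box $R^\infty$. Equation (11) also holds at $x^*$. At a node counted in $R^{r+1}$, it holds with neighbors in $R^r$.

By continuity, $\Gamma_i^\pm(R^\infty)\le0$ for all $i$. Then (12) and strict convexity force $R^\infty=\{x^*\}$. The estimates lie in $R^r$ for $t\ge t_r$, so they converge to $x^*$.

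*The converse.* Use the model of Theorem 2 on $\mathbb R$. Call $\varphi$ near $z_m$ if it is a clamp at $z_m$, or if it is $N\mu$-strongly convex with minimizer within $\varepsilon$ of $z_m$. Normalize the inputs of a factor to have minimum zero, and let $\hat y$ collect their minimizers. The gradient inequality for $g_a$ gives

$$g_a(x,\hat y)-\frac{k\beta^2}{2N\mu}\le J_{a\to i}(x)\le g_a(x,\hat y)\qquad\text{for }|x|\le3 .$$

So $J_{a\to i}$ is within $O(\varepsilon+1/N)$ of its target on $[-3,3]$. Being convex, it is $O(1)$-Lipschitz on $[-2,2]$. The inductive step of Theorem 2 now places the minimizers over $[-2,2]$ within $O(1/N)$ of $z_m$. They are interior points, and hence global minimizers. The estimates therefore oscillate. ∎

*Remark 2.* Differentiability cannot be dropped from Theorem 3, although Theorem 1 does not need it. On the complete graph with four variables, take $f_i(x)=x^2/2$ and $g(x,y)=2|x-y|$, with all clamps at $1$. Up to constants, every message $J$ equals $2|x-1|$ at all times. The estimates stay at $1$, while the minimizer is $0$. Sum-product converges on the same model.

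## 6. Conclusions

Box monotonicity is the exact condition on a family of convex potentials under which belief propagation converges on every factor graph and under every fair schedule. It agrees with non-strict walk-summability for quadratics, and with convexity for two variables. From three variables on, it is strictly stronger than the corresponding pointwise condition on the Hessian. It covers posteriors built from anisotropic total variation, overlapping group norms, Lovász extensions and ranking likelihoods, at any interaction strength.

The characterization concerns families of factors, so an individual model may converge without satisfying it. The converse uses delays, and the class of factors that suffices for the parallel schedule alone may be larger. Theorem 1 does not cover hard constraints that couple variables. It also does not cover non-Lipschitz interactions between unbounded variables, which include untruncated Gaussian couplings and the uniformly convex case raised in [13]. Finally, we do not know whether (7) can be improved to a geometric rate with polynomial constants.
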